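# Policy Gradient in Random Linear Quadratic Control: Extrapolation to Unseen Initial States at Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

When a controller is trained from a few initial states, its behavior on other states is decided by the implicit bias of the training algorithm. For underdetermined linear quadratic control with a Gaussian system, Razin et al. (2024) proved that one very small step of policy gradient gives a very small improvement on unseen states. We analyze the controller to which policy gradient converges. Let the system have dimension $D$ and i.i.d. entries with finite fourth moment, and let there be $n$ training states and horizon $H\ge2$. If $D/n$ is large enough, then with high probability every learning rate up to $10^{-5}n/H^7$ leads to a global minimizer. This minimizer reduces the error on unseen states by the factor $1-(g+o(1))n/D$, where $0.094\le g\le H$ and $g$ does not depend on the distribution of the entries. For Gaussian systems we also determine the effect of the first step when $D/n$ is only polynomial in $H$, and show that a suitable step lowers the full trajectory cost on unseen states.

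## 1 Introduction

An underdetermined training objective has many minimizers, and they may behave very differently on new data. In control, an important kind of new data is an initial state absent from training. Razin et al. [1] proposed the underdetermined Linear Quadratic Regulator (LQR) as a model for studying how policy gradient extrapolates to such states.

Their main theorem concerns a $D\times D$ Gaussian system, $n$ training states and horizon $H$. It compares the second iterate of policy gradient with a non-extrapolating baseline. At the largest permitted learning rate, it guarantees a relative improvement of $1/(32D^3(4H-1)!!)$ with high probability, provided $D/n$ is super-exponential in $H$. The authors list four limitations: the dependence on $H$, the single iteration, the absence of a guarantee for the trajectory cost, and the Gaussian assumption. Such a small step barely changes the controller, so the following question remained open.

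> ***For a typical system, how much does the fully trained controller extrapolate?***

Theorem 1 answers it to leading order in $n/D$. Policy gradient converges, and the relative improvement of its limit is $(g+o(1))n/D$, with $g$ bounded below by an absolute constant. The entries need only a finite fourth moment, and the learning rate may be inverse polynomial in $H$ and independent of $D$. Since $n$ may be a small constant fraction of $D$, the improvement need not vanish as the dimension grows.

Theorem 2 returns to the first iteration. It replaces the super-exponential requirement on the dimension by a polynomial one, identifies the best learning rate, and covers the trajectory cost.

The main new tool is an energy inequality for gradient descent in the infinite-dimensional limit. It shows that powers of the closed-loop operator grow only polynomially throughout training, although training moves this operator by a constant amount.

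**Paper organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results with proof sketches. Section 5 concludes, and Appendix A contains the full proofs.

## 2 Related Work

The closest result is Theorem 1 of [1]. That paper analyzes the final controller for particular systems, such as the identity and the cyclic shift. We know of no earlier extrapolation guarantee at convergence for random systems. Standard convergence results for policy gradient in LQR [2, 3] assume non-degenerate state covariance, so the question of which minimizer is selected does not arise there.

Our limit is related to infinitely wide linear networks. Chizat et al. [4] showed that gradient descent on a wide deep linear network with independent layers converges to a deterministic infinite-dimensional gradient descent, also for non-Gaussian weights. We follow this idea. Here, however, one matrix is shared by all layers, $n$ may be proportional to $D$, and the approximation must hold for all times. Bounds polynomial in depth are known when the weights barely move [5], which is not our regime. We also use the balancedness identity for linear networks [6, 7].

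The Fock space model of the circular operator and the free difference quotients are due to Voiculescu [8, 9]. To compare random matrices with this model we use Gaussian conditioning and Hessenberg reduction (see [10, 11]), the linearization trick of [12], and two theorems quoted from [13, 14].

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the *operator* norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $[H]=\{1,\dots,H\}$.

### 3.1 Policy Gradient in Underdetermined Linear Quadratic Control

The setting is that of [1]. The system is $x_h=Ax_{h-1}+Bu_{h-1}$, with $A,B\in\mathbb R^{D\times D}$ and $B$ orthogonal, and the controls are $u_h=Kx_h$. The training states are the orthonormal columns of a non-random $X\in\mathbb R^{D\times n}$. Policy gradient minimizes
$$J(K)=\frac1n\sum_{h=0}^H\|(A+BK)^hX\|_F^2$$
by $K^{(t+1)}=K^{(t)}-\eta\nabla J(K^{(t)})$, from $K^{(1)}=0$. The minimizers of $J$ are the controllers with $(A+BK)X=0$.

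Put $M_t=A+BK^{(t+1)}$ and $s=2\eta/n$. Since $BB^\top=I$, we have $M_0=A$ and
$$M_{t+1}=M_t-sZ(M_t),\qquad Z(M)=\sum_{j=1}^H\Lambda_jX_{j-1}^\top, \tag{1}$$
where $X_j=M^jX$ and $\Lambda_j=\sum_{h=j}^H(M^\top)^{h-j}X_h$.

### 3.2 Quantifying Extrapolation

Let $P=I-XX^\top$. The *optimality measure* and *cost measure* of [1] are
$$\mathcal E_{\rm opt}(K)=\frac{\|(A+BK)P\|_F^2}{D-n},\qquad \mathcal E_{\rm cost}(K)=\sum_{h=1}^H\frac{\|(A+BK)^hP\|_F^2}{D-n}.$$
The baseline $K_{\text{no-ext}}$ is the minimizer of $J$ that applies no control orthogonally to the training states, so $A+BK_{\text{no-ext}}=AP$. Let $\rho_{\rm opt}(K)=\mathcal E_{\rm opt}(K)/\mathcal E_{\rm opt}(K_{\text{no-ext}})$, and define $\rho_{\rm cost}$ likewise. A ratio below one means extrapolation.

For $A$ with i.i.d. $\mathcal N(0,1/D)$ entries, the high-probability part of [1, Theorem 1] gives
$$\rho_{\rm opt}(K^{(2)})\le1-\frac{\eta H(H-1)}{4D} \tag{2}$$
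with probability $1-\delta$. It requires $D\ge n+6nH(H-1)(4H-1)!!/\delta$ and $\eta\le\big(8D^2H(H-1)(4H-1)!!\big)^{-1}$.

## 4 Analysis of Implicit Bias

### 4.1 Intuition: A Random System Unfolds Into Layers

In high dimension, each application of $A$ or $A^\top$ to a new direction creates a further, nearly orthogonal, direction. These directions can be indexed by words in two letters. States visited at different time steps then lie in orthogonal subspaces, and the controller acts on these subspaces like the layers of a deep linear network. Updates to the first layer fit the training states. Updates to the later layers produce extrapolation.

### 4.2 Extrapolation in the Limiting System

Let $\mathcal F$ be the real Hilbert space with orthonormal basis $(e_w)$, indexed by finite words over $\{1,2\}$, and let $\Omega=e_\emptyset$. Define $\ell_ie_w=e_{iw}$ and the *circular operator*
$$c=\ell_1+\ell_2^*.$$
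The *degree* of a word is its number of ones minus its number of twos. Let $\mathcal F_b$ be the closed span of the words of degree $b$.

The limiting dynamics is (1) with $(c,\Omega)$ in place of $(A,X)$:
$$W_0=c,\qquad W_{t+1}=W_t-s\,z(W_t),\qquad z(W_t)=\sum_{j=1}^H\lambda_j^t(x_{j-1}^t)^*, \tag{3}$$
where $x_j^t=W_t^j\Omega$ and $\lambda_j^t=\sum_{h=j}^H(W_t^*)^{h-j}x_h^t$. The matrix $W_t-c$ has finitely many non-zero entries. The improvement on unseen states is therefore the finite sum
$$g_t=\sum_{w\ne\emptyset}\big(\|ce_w\|^2-\|W_te_w\|^2\big),$$
which depends only on $t$, $H$ and $s$. In both propositions below, $H\ge2$ and $0<s\le s_0:=2\cdot10^{-5}H^{-7}$.

**Proposition 1.** *For every $t$, we have $\|x_h^t\|\le1$ for all $h\in[H]$. Moreover, $\|W_t^mv\|\le16\sqrt{m+1}\,\|v\|$ whenever $v\in\mathcal F_b$ and $0\le b\le b+m\le H$.*

*Proof sketch (proof in Appendix A.2).* The degree of a vector can be read from the difference of the squared norms of its two free derivatives. We compute these derivatives by back-propagating through the training history. In the difference, the terms of indefinite sign cancel, and the remaining dissipation absorbs the discretization error. ∎

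**Proposition 2.** *We have $\|W_t\Omega\|^2\le(1-s)^t$. The sequence $g_t$ is non-decreasing, and its limit $g=g(H,s)$ satisfies $0.094\le g\le H$.*

*Proof sketch (proof in Appendix A.3).* Balancedness of the first two layers keeps $x_2^t$ away from zero until $\|x_1^t\|^2$ has roughly halved. During this phase, a constant share of the learning takes place beyond the first layer. ∎

### 4.3 Extrapolation at Convergence in the Typical Setting

**Theorem 1.** *Let $\xi$ have mean zero, variance one and finite fourth moment, and let the entries of $A$ be i.i.d. copies of $\xi/\sqrt D$. For every $H\ge2$ and $\varepsilon,\delta\in(0,1)$, there is $C$, depending only on $H,\varepsilon,\delta$ and the law of $\xi$, with the following property. If $D\ge Cn$, then with probability at least $1-\delta$, simultaneously for all $0<\eta\le10^{-5}n/H^7$:*

1. *Policy gradient converges at a linear rate to a minimizer $K_{\rm pg}$ of $J$.*
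2. *For every $t\ge0$,*
$$\Big|\rho_{\rm opt}(K^{(t+1)})-\Big(1-g_t\frac nD\Big)\Big|\le\varepsilon\frac nD,$$
*and the same holds for $K_{\rm pg}$ with $g$ in place of $g_t$.*

*In particular, taking $\varepsilon=0.003$,*
$$1-\frac{(H+1)n}{D}\ \le\ \rho_{\rm opt}(K_{\rm pg})\ \le\ 1-\frac{n}{11D}.$$

*Proof sketch (proof in Appendix A.5).* Polynomials in $A,A^\top$, compressed to the training states, approach their counterparts in $c,c^*$ in operator norm. Hence (1) follows (3) while $st$ is bounded. After that, a local contraction argument gives convergence and shows that little more changes. ∎

For each horizon, the order $n/D$ is thus optimal in this range of learning rates.

### 4.4 Extrapolation in Polynomial Dimension

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $A$ have i.i.d. $\mathcal N(0,1/D)$ entries, let $H\ge2$ and $\varepsilon,\delta\in(0,1)$, and suppose that $D\ge(H/\varepsilon)^C(n+\log(1/\delta))$. With probability at least $1-\delta$:*

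1. *For all $0<\eta\le6n/(H(H+1))$,*
$$\Big|\rho_{\rm opt}(K^{(2)})-1+\frac\eta D\Big(2H(H-1)-\frac{\eta}{3n}H^2(H^2-1)\Big)\Big|\le\varepsilon\frac\eta D.$$
2. *For $\eta=3n/(H(H+1)(H+2))$, we have $\rho_{\rm cost}(K^{(2)})\le1-10^{-4}H^2n/D$.*
3. *For all $0<\eta\le n/(3H^4)$, we have $\rho_{\rm cost}(K^{(2)})>1$.*

*Proof sketch (proof in Appendix A.6).* One iteration involves only $O(H^3)$ words, and on these the limiting system can be solved explicitly. ∎

Item 1 implies (2) for every $\eta\le3n/(H(H+1))$. The leading term is maximal at this endpoint, where the improvement is $\frac{3(H-1)}{H+1}\cdot\frac nD$. Item 3 shows that, against the baseline $K_{\text{no-ext}}$, the cost analogue of (2) is false at the learning rates of [1].

**Limitations.** The constant in Theorem 1 is not explicit, and we do not claim that it grows more slowly with $H$ than the threshold in [1]. The polynomial threshold and the cost guarantee are proved only for the first iteration and Gaussian entries. We do not determine how $g$ grows with $H$. Finally, the in-expectation part of [1, Theorem 1] holds in every dimension and is not subsumed by our results.

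## 5 Conclusion

For a typical high-dimensional system, extrapolation survives to the end of training. Each training state removes a constant amount of squared error from the unseen directions, and this amount does not depend on the distribution of the entries. It remains open whether this holds when $D/n$ is polynomial in $H$, and whether the final controller also improves the cost measure for every horizon.

## Appendix A: Deferred Proofs

### A.1 Preliminary Lemmas

Substituting $c$ for 1 and $c^*$ for 2 in a word $w$ gives a monomial that maps $\Omega$ to $e_w$ plus shorter words. Hence $p\mapsto p(c,c^*)\Omega$ is a bijection from noncommutative polynomials onto finitely supported vectors. We identify the two, so $\|p\|$ means $\|p(c,c^*)\Omega\|$ for a polynomial variable $p$.

**Lemma 1.** *The operator $c^m$ has norm at most $2\sqrt{m+1}$. For polynomials $p,q$, we have $\langle pc,q\rangle=\langle p,qc^*\rangle$ and $\|pc^m\|\le2\sqrt{m+1}\,\|p\|$.*

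*Proof.* Since $\ell_2^*\ell_1=0$, we have $c^m=\sum_{a=0}^m\ell_1^{m-a}(\ell_2^*)^a$. This matrix has ones at the positions $(1^{m-a}w,\,2^aw)$, at most $m+1$ in each row and column. If $w$ starts with 1, the column determines $a$. Otherwise the row does. Splitting the entries accordingly gives two matrices of norm at most $\sqrt{m+1}$.

Let $r_ie_w=e_{wi}$ and $\tilde c=r_1+r_2^*$. Word reversal conjugates $\tilde c$ to $c$. The relations $[\ell_i,r_j]=0$ and $[\ell_i^*,r_j]=\delta_{ij}\Omega\Omega^*$ show that $\tilde c$ commutes with $c$ and $c^*$. Also $\tilde c\Omega=c\Omega$ and $\tilde c^*\Omega=c^*\Omega$. So right multiplication by $c$ and by $c^*$ are the operators $\tilde c$ and $\tilde c^*$. ∎

For $i\in\{1,2\}$, define the linear map $\partial_ie_w=\sum_{w=w'iw''}e_{w'}\otimes e_{w''}$. Polynomials act on the first tensor factor.

**Lemma 2.** *For finitely supported $v$,*
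$$\partial_1(cv)=c\,\partial_1v+\Omega\otimes v,\qquad \partial_1(c^*v)=c^*\partial_1v,$$
$$\partial_2(cv)=c\,\partial_2v,\qquad \partial_2(c^*v)=c^*\partial_2v+\Omega\otimes v.$$
*If $v\in\mathcal F_k$, then $\|\partial_1v\|^2-\|\partial_2v\|^2=k\|v\|^2$.*

*Proof.* On basis vectors, $\partial_i\ell_jv=\ell_j\partial_iv+\delta_{ij}\Omega\otimes v$ and $\partial_i\ell_j^*v=\ell_j^*\partial_iv$. The tensors $\partial_ie_w$ are orthogonal for distinct $w$, and $\|\partial_ie_w\|^2$ is the number of letters $i$ in $w$. ∎

### A.2 Proof of Proposition 1

By induction on $t$, the operator $W_t$ raises the degree by one, and $x_j^t,\lambda_j^t\in\mathcal F_j$. Write
$$y_j^t=\|x_j^t\|^2,\qquad F_j^t=\sum_{h=j}^Hy_h^t=\langle x_j^t,\lambda_j^t\rangle,\qquad \lambda^t_{H+1}=0.$$
Assume the proposition for all $t<T$. We prove it for $W=W_T$.

**Step 1: bounds on the history.** For $t<T$, Cauchy–Schwarz gives
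$$\|\lambda_j^t\|^2\le128H(H+1)F_j^t\le200H^2F_j^t. \tag{4}$$
By orthogonality of degrees, $x_1^{t+1}=x_1^t-s\lambda_1^t$. Hence
$$(2-200sH^2)\,sF_1^t\le y_1^t-y_1^{t+1}\le2sF_1^t. \tag{5}$$
Summing, and using $y_1^0=1$,
$$s\sum_{t<T}F_1^t\le\frac1{2-200sH^2}\le0.51,\qquad s\sum_{t<T}\|\lambda_j^t\|^2\le102H^2. \tag{6}$$

**Step 2: back-propagation.** Fix a finitely supported $v\in\mathcal F_b$ and $m\ge1$, with $b\ge0$ and $b+m\le H$. In Steps 2 and 3 only, let $x_j^T$ denote $W^{j-b}v$ for $b\le j\le b+m$, and zero otherwise. Put
$$\alpha_j^{rt}=\langle x_{j-1}^r,x_{j-1}^t\rangle,\qquad \beta_j^{rt}=\langle\lambda_{j+1}^r,\lambda_{j+1}^t\rangle.$$
By (3), for $t<T$ and $j\in[H]$,
$$x_j^t=cx_{j-1}^t-s\sum_{r<t}\alpha_j^{rt}\lambda_j^r,\qquad \lambda_j^t=x_j^t+c^*\lambda_{j+1}^t-s\sum_{r<t}\beta_j^{rt}x_j^r. \tag{7}$$
The first equation also holds for $t=T$ and $b<j\le b+m$.

Define polynomials $p_j^T=c^{b+m-j}$ for $b<j\le b+m$, and $p_j^T=0$ otherwise. For $t=T-1,\dots,0$, set $q_0^t=p_{H+1}^t=0$ and
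$$q_j^t=q_{j-1}^tc^*-s\sum_{t<r\le T}\alpha_j^{tr}p_j^r,\qquad p_j^t=p_{j+1}^tc+q_j^t-s\sum_{t<r<T}\beta_j^{tr}q_j^r. \tag{8}$$

Apply the linear map $\partial_i$ to (7). Multiply the two equations on the left by $p_j^t$ and $q_j^t$ respectively, and sum over $j$ and $t$. By (8), the terms containing $\partial_ix_j^t$ or $\partial_i\lambda_j^t$ with $t<T$ and $j\ge1$ cancel. Also $\partial_ix_0^t=\partial_i\Omega=0$ for $t<T$. The terms containing $\partial_ix_j^T$ telescope. Lemma 2 leaves
$$\partial_1(W^mv)=c^m\partial_1v+U,\qquad \partial_2(W^mv)=c^m\partial_2v+V, \tag{9}$$
where
$$U=\sum_j\sum_{t\le T}p_j^t\otimes x_{j-1}^t,\qquad V=\sum_j\sum_{t<T}q_j^t\otimes\lambda_{j+1}^t.$$

**Step 3: the energy inequality.** Terms with different $j$ are orthogonal. Expand the squared norms and use (8) for the cross terms in time. Since $\|c^k\Omega\|=1$,
$$\|U\|^2=\sum_{i=0}^{m-1}\|W^iv\|^2+\sum_{j,\,t<T}\Big(y_{j-1}^t\|p_j^t\|^2+\frac2s\langle p_j^t,\,q_{j-1}^tc^*-q_j^t\rangle\Big),$$
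$$\|V\|^2=\sum_{j,\,t<T}\Big(\|\lambda_{j+1}^t\|^2\|q_j^t\|^2+\frac2s\langle q_j^t,\,p_{j+1}^tc+q_j^t-p_j^t\rangle\Big).$$
By Lemma 1, the terms pairing $p$ with $q$ have the same sum in both lines. As $y_{j-1}^t\le1$,
$$\|U\|^2-\|V\|^2\le\sum_{i=0}^{m-1}\|W^iv\|^2+\sum_{j,\,t<T}\Big(\|p_j^t\|^2-\frac2s\|q_j^t\|^2\Big). \tag{10}$$

We claim that the last sum is non-positive. By (8), $p_j^t=\sum_{i=j}^H\tilde q_i^tc^{i-j}$, where $\tilde q_i^t=q_i^t-s\sum_{t<r<T}\beta_i^{tr}q_i^r$. By (6), the triangular matrix $(s\beta_i^{tr})_{t<r}$ has Frobenius norm at most $102H^2$. Thus $\sum_t\|\tilde q_i^t\|^2\le(110H^2)^2\sum_t\|q_i^t\|^2$. Lemma 1 and Cauchy–Schwarz give $\|p_j^t\|^2\le3H^2\sum_i\|\tilde q_i^t\|^2$. Therefore
$$\sum_{j,\,t<T}\|p_j^t\|^2\le36300H^7\sum_{j,\,t<T}\|q_j^t\|^2,$$
and the claim follows from $2/s\ge10^5H^7$.

Let $u_m=W^mv-c^mv\in\mathcal F_{b+m}$ and $U_0=\sum_{i=0}^{m-1}c^{m-1-i}\Omega\otimes c^iv$. By (9) and Lemma 2, $\partial_1u_m=U-U_0$ and $\partial_2u_m=V$. Hence
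$$(b+m)\|u_m\|^2=\|U\|^2-\|V\|^2-\|U_0\|^2-2\langle U_0,\partial_1u_m\rangle.$$
We have $\|U_0\|^2=\sum_i\|c^iv\|^2$ and $\partial_1^*(e_{w'}\otimes e_{w''})=e_{w'1w''}$. So (10) gives
$$(b+m)\|u_m\|^2+2\sum_{i=0}^{m-1}\langle\ell_1^{m-i}c^iv,u_m\rangle\le\sum_{i=0}^{m-1}\big(\|W^iv\|^2-\|c^iv\|^2\big). \tag{11}$$

**Step 4: closing the induction.** For $v=\Omega$, inequality (11) reads
$$m\big(\|W^m\Omega\|^2-1\big)\le\sum_{i<m}\big(\|W^i\Omega\|^2-1\big).$$
Thus $\|W^m\Omega\|\le1$, by induction on $m$.

For a general unit vector $v$, suppose that $\|u_i\|\le14\sqrt i$ for $i<m$. By (11) and Lemma 1,
$$m\|u_m\|^2\le4m^{3/2}\|u_m\|+\sum_{i<m}\big(\|u_i\|^2+4\sqrt m\,\|u_i\|\big)\le4m^{3/2}\|u_m\|+136m^2.$$
It follows that $\|u_m\|\le14\sqrt m$, and so $\|W^mv\|\le16\sqrt{m+1}$. This extends to all of $\mathcal F_b$ by density. ∎

Note that $W_t=c$ on $\mathcal F_b$ unless $0\le b<H$. On each $\mathcal F_b$, a power of $W_t$ therefore factors into two powers of $c$ and one power covered by Proposition 1. Consequently, on all of $\mathcal F$,
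$$\|W_t\|\le23,\qquad\|W_t^m\|\le64(m+1)^{3/2}. \tag{12}$$

### A.3 Proof of Proposition 2

Inequalities (4)–(6) now hold at all times. Since $F_1^t\ge y_1^t$, (5) gives $y_1^t\le(1-s)^t$. By (3),
$$g_{t+1}-g_t=\sum_{j=2}^H\big(2sF_j^t-s^2\|\lambda_j^t\|^2y_{j-1}^t\big).$$
Using (4), $y_{j-1}^t\le1$ and $100sH^2\le10^{-4}$, we obtain
$$0.9999\cdot2sF_2^t\le g_{t+1}-g_t\le(H-1)\,2sF_1^t. \tag{13}$$
So $g_t$ is non-decreasing, and (6) gives $g\le(H-1)/(1-100sH^2)\le H$.

For the lower bound, consider $Q_t=W_t^*W_t-x_1^t(x_1^t)^*$ on $\mathcal F_1$. On this space $W_{t+1}=W_t-s\lambda_2^t(x_1^t)^*$. Also $x_1^{t+1}=x_1^t-s\lambda_1^t$ and $\lambda_1^t=x_1^t+W_t^*\lambda_2^t$. Therefore
$$Q_{t+1}-Q_t=\big(2s+s^2\|\lambda_2^t\|^2\big)x_1^t(x_1^t)^*-s^2\lambda_1^t(\lambda_1^t)^*.$$
By (6), $Q_t\succeq Q_0-10^{-4}I$.

To bound $Q_0$, let $a=\sum_{k\ge0}(-1)^k2^{-k-1}(\ell_2\ell_1)^ke_1$. Then $\|a\|^2=1/3$ and $e_1=(2+\ell_2\ell_1)a=c^*\ell_1a+a$. For every $v$,
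$$\langle e_1,v\rangle^2\le\tfrac13\big(\|cv\|+\|v\|\big)^2\le\|cv\|^2+\tfrac12\|v\|^2.$$
Thus $Q_0\succeq-\frac12I$. Testing $Q_t$ on $x_1^t$ gives $y_2^t\ge y_1^t(y_1^t-0.5001)$.

Since $F_1^t=y_1^t+F_2^t$, it follows that $F_2^t\ge\phi(y_1^t)F_1^t$, where
$$\phi(y)=\frac{(y-0.5001)_+}{1+(y-0.5001)_+}.$$
The function $\phi$ is non-decreasing, and $y_1^t$ decreases from 1 to 0. By (13) and (5),
$$g\ge0.9999\sum_t\phi(y_1^t)\big(y_1^t-y_1^{t+1}\big)\ge0.9999\int_0^1\phi=0.9999\,(0.4999-\ln1.4999)>0.094.\qquad∎$$

### A.4 Random Systems Resemble the Limiting System

**Lemma 3.** *Let $A$ have i.i.d. $\mathcal N(0,1/D)$ entries. Let $\mathcal T$ be a list of $N$ distinct words that starts with $\emptyset$, and in which each word $iw$ comes after $w$. Let $c_{\mathcal T}$ be the compression of $c$ to these words. Suppose that $u\ge n$ and $D\ge N^2u$. With probability at least $1-2N^2e^{-u}$, there are $D\times n$ blocks $E_w$, with $E_\emptyset=X$, such that $E=(E_w)_{w\in\mathcal T}$ has orthonormal columns and:*

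1. *If $1w\in\mathcal T$, the columns of $AE_w$ lie in the span of the blocks listed up to $1w$. The same holds for $2w$ and $A^\top E_w$.*
2. *$\|E^\top AE-c_{\mathcal T}\otimes I_n\|\le4N\sqrt{u/D}$.*

*Proof.* We construct the blocks in order, revealing parts of $A$. Let $E_\perp$ be an orthonormal basis of the complement of the current blocks. We maintain the following invariant.

- The matrix $E_\perp^\top AE_w$ vanishes if $1w$ has been processed, and $E_w^\top AE_\perp$ vanishes if $2w$ has been processed.
- Conditionally on what has been revealed, the remaining matrices of these two forms, together with $E_\perp^\top AE_\perp$, have i.i.d. $\mathcal N(0,1/D)$ entries.

To process $1w$, reveal $E_\perp^\top AE_w$, take its polar decomposition $OR$, and set $E_{1w}=E_\perp O$. The resulting rotation of $E_\perp$ depends only on revealed data, so the unrevealed entries stay i.i.d. Gaussian. Then reveal the new blocks of $E^\top AE$. A word $2w$ is processed in the same way with $A^\top$. This preserves the invariant and proves item 1.

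Each block of $E^\top AE-c_{\mathcal T}\otimes I_n$ is zero, an $n\times n$ Gaussian matrix, or $R-I$. We use the standard fact that the singular values of an $a\times n$ standard Gaussian matrix, $a\ge n$, lie within $\sqrt n+\sqrt{2u}$ of $\sqrt a$ with probability at least $1-2e^{-u}$. Since $Nn/D\le\sqrt{u/D}$, each block has norm at most $4\sqrt{u/D}$ with this probability. A union bound proves item 2. ∎

For general entries we need two published results.

**Bai and Yin [13].** Let $\Xi_D$ be the $D\times D$ corner of an infinite i.i.d. array with mean zero, variance $\sigma^2$ and finite fourth moment. For each $k$, almost surely $\limsup_D\|(\Xi_D/\sqrt D)^k\|\le(k+1)\sigma^k$.

**Brailovskaya and van Handel [14, Section 2.2.1].** Let $Y=Y_0+\sum_iY_i$ be $d\times d$, where $Y_0$ is deterministic and self-adjoint, and the $Y_i$ are independent, centered and self-adjoint with $\|Y_i\|\le R$. Let $G$ be Gaussian with the same mean and covariance. Put $\sigma^2=\|\mathbb E(Y-Y_0)^2\|$ and $\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(Y-Y_0)w\rangle|^2$. With probability at least $1-de^{-t}$, the Hausdorff distance between the spectra of $Y$ and $G$ is at most a universal constant times $\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt$.

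**Lemma 4.** *Let $A$ be as in Theorem 1, and consider any sequence of choices of $(D,n,X)$ with $n/D\to0$. For every polynomial $p$, in probability,*
$$\big\|X^\top p(A,A^\top)X-\langle\Omega,p(c,c^*)\Omega\rangle I_n\big\|\to0. \tag{14}$$

*Proof.* It suffices to treat a monomial $A_1\cdots A_k$, with each $A_i\in\{A,A^\top\}$. Let $\mu=\langle\Omega,p(c,c^*)\Omega\rangle$ and $Y=X^\top A_1\cdots A_kX-\mu I$.

For Gaussian entries, apply Lemma 3 with $u=\sqrt{nD}$ to all words of length at most $k$, ordered by length. By item 1, we may replace $A$ by $E^\top AE$ when computing $Y$. Item 2 then gives $\|Y\|\to0$.

Next let $\xi$ be bounded. Let $N$ be block bidiagonal, with $k+1$ identity blocks on the diagonal and $-A_1,\dots,-A_k$ above it. The top right block of $N^{-1}$ is $A_1\cdots A_k$. With $f_1,\dots,f_{k+1}$ the standard basis of $\mathbb R^{k+1}$ and $\Pi=\mathrm{diag}(I_n,0)$, define
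$$\mathcal N=\begin{pmatrix}-\mu I&f_1^\top\otimes X^\top\\-f_{k+1}\otimes X&N\end{pmatrix},\qquad \mathcal L_z=\begin{pmatrix}-z\Pi&\mathcal N\\ \mathcal N^\top&-z\Pi\end{pmatrix}.$$
Eliminating the invertible block $\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$ leaves the Schur complement $\left(\begin{smallmatrix}-zI&Y\\Y^\top&-zI\end{smallmatrix}\right)$. So, for $z>0$, the matrix $\mathcal L_z$ is singular exactly when $z$ is a singular value of $Y$.

Fix $\varepsilon>0$. All statements in this paragraph hold with probability tending to one. By [13], $\|A\|\le3$, and so $\|Y\|\le2\cdot3^k$. For Gaussian entries $\|Y\|\le\varepsilon/2$, and block inversion gives $\|\mathcal L_z^{-1}\|\le1/\kappa$ for all $z\ge\varepsilon$, with $\kappa=\kappa(k,\varepsilon)>0$. The matrix $\mathcal L_z$ is affine in $A$, with $\sigma=O(1)$ and $\sigma_*,R=O(D^{-1/2})$. Apply [14] with $t=2\log d$ at each point of a finite $\kappa/4$-net of $[\varepsilon,2\cdot3^k]$. For bounded entries, the spectrum of $\mathcal L_z$ then avoids $(-\kappa/2,\kappa/2)$ on the net. As $\mathcal L_z$ is 1-Lipschitz in $z$, it is invertible on the whole interval. Hence $\|Y\|\le\varepsilon$.

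Finally, write a general $\xi$ as $\xi'+\xi''$, where $\xi'$ is a standardized truncation and $\xi''$ has arbitrarily small variance. By [13] with $k=1$, replacing $\xi$ by $\xi'$ changes $A$ by arbitrarily little in operator norm. ∎

### A.5 Proof of Theorem 1

Let $\mathcal G_t=(\|AP\|_F^2-\|M_tP\|_F^2)/n$, so that
$$\rho_{\rm opt}(K^{(t+1)})=1-n\mathcal G_t/\|AP\|_F^2. \tag{15}$$
Since $\langle M,Z(M)\rangle_F=\sum_hh\|M^hX\|_F^2$, equation (1) gives
$$n\mathcal G_t=\sum_{r<t}\Big(2s\sum_{h=1}^Hh\|M_r^hX\|_F^2-s^2\|Z(M_r)\|_F^2\Big)+\|M_tX\|_F^2-\|AX\|_F^2. \tag{16}$$
The same identity holds for $g_t$ in the limiting system, with $n=1$.

**Lemma 5.** *Fix $H$. Let $(A,X,s)$ run over a deterministic sequence satisfying $0<s\le s_0$, $\|A^h\|\le h+2$ for $h\in[H]$, and (14) for every $p$. Then, far enough along the sequence, $M_t$ converges at a linear rate to a matrix $M_\infty$ with $M_\infty X=0$. Moreover, $\sup_t|\mathcal G_t-g_t|\to0$.*

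*Proof.* Fix $\tau>0$, and put $T=\lceil\tau/s\rceil$ and $\Delta_t=W_t-c$. Constants $C$ depend only on $H$, and constants $C_\tau$ only on $H$ and $\tau$. The notation $o(1)$ refers to the sequence and, for matrices, to the operator norm.

**Step 1: localization.** Let $\Theta e_w=2^{|w|}e_w$, where $|w|$ is the length of $w$, and let $\nu_t=\|\Theta\Delta_t\|+\|\Theta\Delta_t^*\|$. Both $\|\Theta cv\|$ and $\|\Theta c^*v\|$ are at most $3\|\Theta v\|$. Hence
$$\|\Theta x_j^t\|\le3\|\Theta x_{j-1}^t\|+\nu_t\|x_{j-1}^t\|,\qquad \|\Theta\lambda_j^t\|\le\|\Theta x_j^t\|+3\|\Theta\lambda_{j+1}^t\|+\nu_t\|\lambda_{j+1}^t\|.$$
The unweighted norms are bounded by Proposition 1 and (4). Thus $\|\Theta z(W_t)\|+\|\Theta z(W_t)^*\|\le C(1+\nu_t)$, which gives $1+\nu_t\le e^{Cst}$. Let $\Pi_L$ project onto the words of length at most $L$. For $t\le T$,
$$\|\Delta_t-\Pi_L\Delta_t\Pi_L\|+\|z(W_t)-\Pi_Lz(W_t)\Pi_L\|\le C_\tau2^{-L}. \tag{17}$$

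**Step 2: times up to $T$.** For $v=p(c,c^*)\Omega$, define $E[v]=p(A,A^\top)X$. Then $AE[v]=E[cv]$ and $A^\top E[v]=E[c^*v]$. By (14), $E[u]^\top E[v]=\langle u,v\rangle I+o(1)$. For a finitely supported matrix $\Delta$, let $E[\Delta]=\sum_{w,w'}\Delta_{ww'}E[e_w]E[e_{w'}]^\top$.

Uniformly over bounded $v$ and $\Delta$ supported on words of bounded length, it follows that
$$\|E[\Delta]\|\le\|\Delta\|+o(1),\qquad \tfrac1n\|E[\Delta]\|_F^2=\|\Delta\|_F^2+o(1),$$
$$(A+E[\Delta])E[v]=E[(c+\Delta)v]+o(1).$$
The last relation also holds with transposes. Iterating it gives
$$Z(A+E[\Delta])=E[z(c+\Delta)]+o(1),\qquad (A+E[\Delta])^h=A^h+E[(c+\Delta)^h-c^h]+o(1). \tag{18}$$

Fix $L$ and let $\hat M_t=A+E[\Pi_L\Delta_t\Pi_L]$. Then $\hat M_0=M_0$, and eventually $\|\hat M_t\|\le29$ by (12). On the ball of radius 30, the maps $Z$ and $z$ are $C$-Lipschitz in operator norm. By (17) and (18), for $t<T$,
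$$\|\hat M_{t+1}-\hat M_t+sZ(\hat M_t)\|\le s\big(C_\tau2^{-L}+o(1)\big).$$
For large $L$, the discrete Grönwall inequality keeps $M_t$ in this ball and gives
$$\max_{t\le T}\|M_t-\hat M_t\|\le C_\tau2^{-L}+o(1).$$

The functions $\frac1n\|M^hX\|_F^2$ and $\frac1n\|Z(M)\|_F^2$ are $C$-Lipschitz on the ball, because these matrices have rank at most $Hn$. Use this in (16), where $sT\le\tau+1$. Take the limit along the sequence, and then let $L\to\infty$. We obtain
$$\max_{t\le T}|\mathcal G_t-g_t|\to0. \tag{19}$$
In the same way, Proposition 2, (12) and (18) show that eventually
$$\|M_TX\|\le2e^{-\tau/2},\qquad \|M_T^h\|\le\|A^h\|+\|W_T^h\|+\|c^h\|+o(1)\le67H^{3/2}\quad(h<H).$$

**Step 3: times after $T$.** There is $r=r(H)>0$ such that every $M$ with $\|M-M_T\|\le r$ satisfies $\|M^h\|\le70H^{3/2}$ for $h<H$. For such $M$, the matrix $Q=\sum_{h=0}^{H-1}(M^h)^\top M^h$ obeys $I\preceq Q\preceq4900H^4I\preceq s^{-1}I$.

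We have $\Lambda_1=QMX$, and $\|X_j\|,\|\Lambda_j\|\le C\|MX\|$ for $j\ge1$. Therefore
$$\|Z(M)\|\le C\|MX\|,\qquad \|Z(M)X-QMX\|\le C\|MX\|^2.$$
Take $\tau$ large in terms of $H$. As long as $M_t$ stays within $r$ of $M_T$,
$$\|M_{t+1}X\|\le\big(1-s+Cs\|M_tX\|\big)\|M_tX\|\le(1-s/2)\|M_tX\|.$$
The total distance traveled is then at most $Ce^{-\tau/2}<r$, so $M_t$ never leaves this neighborhood. Hence $M_t$ converges at a linear rate and $M_\infty X=0$.

By (16), $|\mathcal G_t-\mathcal G_T|\le Ce^{-\tau}$ for $t\ge T$. Since $F_1^t\le Cy_1^t\le C(1-s)^t$, (13) gives $|g_t-g_T|\le Ce^{-\tau}$ as well. As $\tau$ is arbitrarily large, (19) completes the proof. ∎

By contradiction, Lemma 5 has the following finite form. There are finitely many monomials and a positive tolerance such that, if (14) holds for these monomials within the tolerance and $\|A^h\|\le h+2$ for $h\in[H]$, then for every $s\le s_0$ the iteration converges as stated and $\sup_t|\mathcal G_t-g_t|\le\varepsilon/2$.

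By Lemma 4 and [13], this event has probability tending to one as $n/D\to0$, uniformly in $X$. Also $\|AP\|_F^2/D\to1$ in probability, by the law of large numbers and $\|AX\|_F^2\le n\|A\|^2$. Theorem 1 follows from (15) and Proposition 2. ∎

### A.6 Proof of Theorem 2

**Step 1: the optimality measure in the limit.** Let $\omega_j=(H-j+1)_+$ and write $\lambda_j=\lambda_j^0$, with $\lambda_j=0$ for $j>H$. The expansion of $c^m$ in Lemma 1 gives
$$x_j^0=e_{1^j},\qquad \lambda_j=\sum_{i\ge j}\omega_i\,e_{2^{i-j}1^i}=\omega_je_{1^j}+\ell_2\lambda_{j+1}.$$
So, for every $s$,
$$g_1=\sum_{j=2}^H\big(2s\omega_j-s^2\|\lambda_j\|^2\big)=sH(H-1)-\frac{s^2}{12}H^2(H^2-1). \tag{20}$$

**Step 2: the cost measure in the limit.** Let $W=W_1$ and $W_{\rm no}=c-e_1\Omega^*$. We evaluate
$$\gamma=\sum_{h=1}^H\sum_w\big(\|W_{\rm no}^he_w\|^2-\|W^he_w\|^2\big),$$
where $w$ ranges over the non-empty words $2^a1^b$ with $0\le a,b\le H$.

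For such a word, $W^he_w=c^he_w$ if $h\le a$. If $h>a$, then $W^he_w$ is the orthogonal sum of $W^{h-a}e_{1^b}$ and the $a$ unit vectors $e_{1^{h-i}2^{a-i}1^b}$, $0\le i<a$. The same holds with $c$ or $W_{\rm no}$ in place of $W$. Put
$$Y_{bk}=\|W^ke_{1^b}\|^2,\qquad N_{bk}=H-k+1-\mathbf 1_{\{b=0\}}.$$
Counting the pairs $(h,a)$ with $h-a=k$ gives
$$\gamma=\sum_{b=0}^{H-1}\sum_{k=1}^HN_{bk}(1-Y_{bk})-\binom H2. \tag{21}$$

Fix $b$. Define $\beta_0=1$, $\Sigma_i=\beta_0+\dots+\beta_{i-1}$ and $\beta_i=\beta_{i-1}-s\omega_{b+i}\Sigma_i$. By induction on $k$,
$$W^ke_{1^b}=\beta_ke_{1^{b+k}}-s\sum_{i=1}^k\Sigma_i\,\ell_1^{k-i}\ell_2\lambda_{b+i+1}.$$
The summands are orthogonal, so $Y_{bk}=\beta_k^2+s^2\sum_{i\le k}\Sigma_i^2\|\lambda_{b+i+1}\|^2$.

Assume that $s\le s_1:=1/\binom{H+2}3$, and let $u=1-b/H$. Then
$$d_{bk}:=s\sum_{i=1}^ki\,\omega_{b+i}\le s\binom{H-b+2}3\le u.$$
By induction, $\beta_i$ is non-negative and non-increasing, and $i\beta_{i-1}\le\Sigma_i\le i$. Hence
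$$1-d_{bk}\le\beta_k\le e^{-d_{bk}}. \tag{22}$$

For $\omega=\omega_{b+i}\ge1$, we have $\|\lambda_{b+i+1}\|^2=\omega(\omega-1)(\omega-\frac12)/3\le\omega(\omega-\frac34)^2/3$. With $L=H-b+1=i+\omega\ge2$,
$$i\big(\omega-\tfrac34\big)^2\le\tfrac4{27}\big(L-\tfrac34\big)^3\le\tfrac4{27}(L^3-L)=\tfrac89\tbinom{H-b+2}3.$$
So the second term of $Y_{bk}$ is at most $\frac8{27}u\,d_{bk}$. By (22) and the concavity of $1-e^{-2d}$,
$$1-Y_{bk}\ge d_{bk}\,\psi(u),\qquad\psi(u)=\frac{1-e^{-2u}}u-\frac{8u}{27}.$$
The function $\psi$ is convex, since its first term equals $\int_0^2e^{-ut}\,dt$. We have $\psi(\frac34)=0.8136\ldots$ and $\psi'(\frac34)=-1.0823\ldots$, so the tangent at $\frac34$ gives $\psi(u)\ge0.54(1+2b/H)$.

At $s=s_1$, exchanging the order of summation and evaluating power sums gives
$$\sum_{b,k}N_{bk}d_{bk}=s_1\sum_{i=1}^Hi\Big(\tbinom{\omega_i+1}2^2-\omega_i^2\Big)=\frac{(H-1)(H^2+7H+7)}{20},$$
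$$\sum_{b,k}b\,N_{bk}d_{bk}=s_1\sum_{i=1}^Hi\tbinom{\omega_i+1}2\tbinom{\omega_i+1}3=\frac{(H-1)(5H^3+32H^2+60H+27)}{420}.$$
Substituting into (21), we get, for $s=s_1$,
$$\gamma\ge(H-1)\big(0.0398H^2-0.229H+0.343\big)\ge10^{-3}H^2(H-1)\ge5\cdot10^{-4}H^3. \tag{23}$$
The middle inequality holds because $0.229^2<4\cdot0.0388\cdot0.343$.

In the other direction, (22) gives $1-Y_{bk}\le2d_{bk}$, and $d_{bk}$ is linear in $s$. Also $(H+1)(H+2)(H^2+7H+7)\le19H^4$. For $s\le2/(3H^4)$, therefore,
$$\gamma\le\frac{2s}{s_1}\cdot\frac{(H-1)(H^2+7H+7)}{20}-\binom H2\le-\frac12. \tag{24}$$

**Step 3: reduction to $O(H^3)$ words.** Form a list $\mathcal T$ in three phases, with $0\le i,a,b\le H$ and repetitions skipped:

- the words $1^b$, by increasing $b$;
- the words $2^a1^b$, by increasing $a$;
- the words $1^i2^a1^b$, by increasing $i$.

Apply Lemma 3 with $N\le(H+1)^3$ and $u=n+\log(6N^2/\delta)$. Write $\bar A=E^\top AE$. With probability at least $1-\delta/3$,
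$$\|\bar A-c_{\mathcal T}\otimes I_n\|\le\zeta:=(\varepsilon/H)^{C'}.$$
Here $C'$ can be made any absolute constant by taking $C$ large.

Let $\mathcal K$ be the span of the blocks from the first two phases. By item 1 of Lemma 3, it contains the columns of $(A^\top)^aA^bX$ for $a,b\le H$. In particular, it contains the rows and columns of $Z(A)$. For $M\in\{M_1,AP\}$ and $h\le H$, this has two consequences.

- If $v\perp\mathcal K$, then $M^hv=A^hv$.
- If $v\in\mathcal K$, then $v,Mv,\dots,M^hv$ lie in the range of $E$, because of the third phase.

Thus $\mathcal G_1=\frac1n\big(2s\langle AP,Z(A)\rangle_F-s^2\|Z(A)P\|_F^2\big)$ and
$$\hat\gamma:=\frac1n\sum_{h=1}^H\big(\|(AP)^hP\|_F^2-\|M_1^hP\|_F^2\big)$$
can be computed from $\bar A$, using in $\hat\gamma$ only the columns indexed by the non-empty words $2^a1^b$. The operator $c$ has the same invariance properties. Replacing $\bar A$ by $c_{\mathcal T}\otimes I_n$ therefore turns these quantities into $g_1$ and $\gamma$.

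To bound the effect of this replacement, note that if $\|Q^m\|\le\kappa$ for $0\le m\le H$, then expanding the power gives
$$\|(Q+\Delta)^m-Q^m\|\le\kappa\big((1+\kappa\|\Delta\|)^m-1\big)\qquad(m\le H). \tag{25}$$
The compressions of $c$ and $W_{\rm no}$ have non-negative entries dominated by those of $c$. For them we may take $\kappa=2\sqrt{H+1}$. For $s\le s_1$, we have $s\|z(c)\|\le6H^{-3/2}$, so (25) bounds the powers of the compression of $W$ by $O(\sqrt H)$.

Apply (25) first to $\bar A$, which controls $Z(A)$, and then to the compressions of $M_1$ and $AP$. All matrices have size $Nn$. We obtain
$$|\mathcal G_1-g_1|\le s\,\zeta H^{O(1)}\quad(s\le2),\qquad|\hat\gamma-\gamma|\le\zeta H^{O(1)}\quad(s\le s_1), \tag{26}$$
with absolute exponents.

**Step 4: the baselines.** The variable $D\|AP\|_F^2$ is chi-squared with $D(D-n)$ degrees of freedom. Hence $|\|AP\|_F^2/D-1|\le\zeta$ with probability at least $1-\delta/3$. For large $C'$, item 1 follows from (15), (20) and (26), with $s=2\eta/n$.

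For the cost baseline, let $q(v)=\sum_{h=1}^H\|(AP)^hv\|^2$. Then $\mathcal E_{\rm cost}(K_{\text{no-ext}})=\mathbb E_vq(v)$, where $v$ is uniform on the unit sphere of the range of $P$.

Fix $v$, and apply Lemma 3 to the initial block $[X,v]$ and the list $\emptyset,1,\dots,1^H$. On this list the compression of $c$ is a contraction, and the trajectory of $v$ under $AP$ stays in the span of the blocks. So $q(v)\le H(1+\zeta)^{2H}\le2H$, except with probability $\delta/36$.

For fixed $A$, the form $q$ is positive semidefinite, so $\mathbb E_vq^2\le3(\mathbb E_vq)^2$. By the Paley–Zygmund inequality, $q(v)\ge\frac12\mathbb E_vq$ with probability at least $1/12$ over $v$. Fubini's theorem now gives $\mathcal E_{\rm cost}(K_{\text{no-ext}})\le4H$ with probability at least $1-\delta/3$.

Finally,
$$\rho_{\rm cost}(K^{(2)})=1-\frac{n\hat\gamma}{(D-n)\,\mathcal E_{\rm cost}(K_{\text{no-ext}})}.$$
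At $s=s_1$, (23) and (26) give $\hat\gamma\ge4\cdot10^{-4}H^3$, which proves item 2. For $s\le2/(3H^4)$, (24) and (26) give $\hat\gamma<0$, which proves item 3. ∎
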